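# Leave-one-out cross-validation learns the smoothness of a Gaussian process at the parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross-validation is a standard way to choose the kernel of a Gaussian process. For the Matérn family on a bounded domain, it has been open whether it recovers the smoothness parameter when the amplitude and range are also unknown. We prove that it does, at rate $n^{-1/2}$, in every dimension. The result covers both the squared-error and the logarithmic criterion, and both quasi-uniform and i.i.d. sites. In every dimension other than four the estimator is asymptotically normal, with variance within a constant factor of the Cramér–Rao bound. Some separation between sites is necessary: giving each site a close twin can make both criteria inconsistent.

## 1 Introduction

Gaussian process interpolation is widely used in machine learning, computer experiments and spatial statistics, most often with a Matérn kernel. The smoothness $\nu$ of this kernel governs the accuracy of the interpolant and the size of its error bars, so it should be learned from the data. Besides maximum likelihood, two leave-one-out procedures are in common use [RW06, Section 5.4.2], [Bac13]:

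(a) minimizing the sum of squared errors made in predicting each observation from the others;

(b) maximizing the sum of the corresponding log predictive densities, also called the pseudo-likelihood.

We work in the fixed-domain regime, where $n$ sites fill a bounded set. Other estimators of $\nu$ are by now well studied in this regime. Loh et al. [LSW21] use quadratic variations. Consistency of maximum likelihood is proved on the torus in [COS21] and for quasi-uniform sites on closed manifolds in [KKM24]. Local asymptotic normality and efficient likelihood inference are developed in [SW26, Eff26].

Much less is known about cross-validation. Bachoc [Bac14] treats increasing domains, and Stein [Ste93] compares generalized cross-validation with likelihood for the order of a smoothing spline. On a fixed domain, Bachoc et al. [BLN17] prove a central limit theorem for $d=1$ and known $\nu=1/2$, and ask for an extension to the Matérn model. Naslidnyk et al. [NKKM23] study the amplitude of a Brownian kernel. The closest result on smoothness is due to Karvonen [Kar23]. For a function of Sobolev smoothness $\nu_0$, quasi-uniform sites and a fixed amplitude, he shows that the estimate in (b) has lower limit at least $\nu_0-d/2$, and he obtains no upper bound. We take the data to be a Matérn sample path, leave all three parameters unknown, and obtain consistency, the optimal rate and the limit law.

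There are two obstacles. First, the covariance matrix is increasingly ill-conditioned and has no explicit inverse. Second, a likelihood compares many scales, whereas each leave-one-out prediction mostly involves the finest one. Once the amplitude is free, it is unclear whether these predictions identify $\nu$. Theorem 4.1 shows that cross-validation can indeed fail.

**Outline of the proof strategy.** The standardized leave-one-out residuals of a Gaussian vector have the normalized precision matrix as their covariance. Keshavarz et al. [KMA18] use this fact to prove a central limit theorem for a pseudo-likelihood statistic in sparse graphical models. Matérn precision matrices are dense, and we replace sparsity by bounds on Schatten norms. Two further steps carry the proof.

(a) *Identifiability.* If two smoothness values gave the same prediction weights, their covariance matrices would differ by a diagonal factor. We exclude this quantitatively by counting singular values.

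(b) *A global lower bound.* Residuals computed with a wrong $\nu$ can be strongly dependent. We bound their sum of squares from below using only their covariance with the correct residuals.

Section 2 defines the estimators. Sections 3 and 4 state the positive and negative results, and Section 5 lists open questions. Section 6 contains the proofs, which draw on Appendices A and B.

**Notation.** For an $n\times n$ matrix $X$, $\|X\|$ and $\|X\|_F$ are the operator and Frobenius norms, and $\|X\|_{(q)}=(n^{-1}\operatorname{tr}|X|^q)^{1/q}$. We write $\operatorname{rk}_x(X)$ for the number of singular values exceeding $x$. Weyl's inequalities read
$$\operatorname{rk}_{x+y}(X+Y)\le \operatorname{rk}_x(X)+\operatorname{rk}_y(Y),\qquad \operatorname{rk}_{xy}(XY)\le \operatorname{rk}_x(X)+\operatorname{rk}_y(Y).\tag{1.1}$$
Positive constants $c,C$ may change from line to line. They depend only on $d$, the parameter bounds and the constants of Assumption 2.1. A bound $n^{o(1)}$ means $O(n^\eta)$ for every $\eta>0$, uniformly in the parameter. Throughout, $n$ is sufficiently large.

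## 2 Problem formulation and estimators

### 2.1 Background and setup

A centered Gaussian process is observed without noise at distinct sites $x_1,\dots,x_n\in[0,1]^d$, which may depend on $n$. Its covariance belongs to the Matérn family
$$\sigma^2\int_{\mathbb R^d}e^{\mathrm i\xi\cdot(x-x')}(\alpha^2+|\xi|^2)^{-\nu-d/2}\,d\xi .$$
The true amplitude, smoothness and inverse range satisfy $\sigma_0>0$, $\nu_0\in(\nu_-,\nu_+)$ and $\alpha_0\in(\alpha_-,\alpha_+)$. The four bounds are fixed, positive and finite.

We rescale the sites to unit density. Put
$$t_i=n^{1/d}x_i,\qquad b=\alpha^2n^{-2/d},\qquad s=\nu+d/2,\qquad \omega(\xi)=b+|\xi|^2 .$$
Let $\theta=(\nu,b)$ range over the corresponding closed rectangle $\Theta$. With $v(\xi)=(e^{\mathrm i\xi\cdot t_j})_{j\le n}$, define
$$K=\int vv^*\omega^{-s}d\xi,\qquad Q=K^{-1},\qquad D=\operatorname{diag}(Q_{ii}),\qquad N=D^{-1}Q .$$
These matrices depend on $\theta$, and a subscript $0$ denotes evaluation at $\theta_0$.

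The observations have covariance $\sigma_0^2n^{-2\nu_0/d}K_0$. Let $Z\sim\mathcal N(0,K_0)$ be the observation vector divided by $\sigma_0n^{-\nu_0/d}$. This normalization does not affect the minimizers below.

### 2.2 The cross-validation estimators

The leave-one-out residuals under $\theta$ form the vector $e=NZ$, and the predictive variances are proportional to $1/Q_{ii}$ [Dub83]. Let $G=(\prod_iQ_{ii})^{1/n}$. For $p\in\{0,1\}$, set
$$F(\theta)=\sum_{i=1}^n w_ie_i^2=Z^\top\Phi Z,\qquad w_i=(Q_{ii}/G)^p,\qquad \Phi=G^{-p}QD^{p-2}Q .$$
The choice $p=0$ is the squared-error criterion. The choice $p=1$ is the logarithmic criterion with the amplitude profiled out, because
$$\min_{a>0}\sum_i\Big(\frac{Q_{ii}e_i^2}{a}+\log\frac a{Q_{ii}}\Big)=n+n\log\frac{F(\theta)}n .$$
All results hold for both values of $p$.

Given any $\hat\alpha\in[\alpha_-,\alpha_+]$, possibly depending on the data, put $\hat b=\hat\alpha^2n^{-2/d}$ and choose
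$$\hat\nu\in\operatorname*{argmin}_{\nu\in[\nu_-,\nu_+]}F(\nu,\hat b).\tag{2.1}$$
This includes the *joint estimator*, for which $\hat\theta=(\hat\nu,\hat b)$ minimizes $F$ over $\Theta$. The amplitude estimate makes the standardized residuals have mean square one. In our normalization it is
$$\hat\sigma^2=\sigma_0^2\,n^{2(\hat\nu-\nu_0)/d}\,\tilde F(\hat\theta)/n,\qquad \tilde F=\sum_iQ_{ii}e_i^2 .\tag{2.2}$$

### 2.3 Sampling designs

Let $m=\lceil\nu_++d/2\rceil$. Three numbers describe the design near $t_i$.

- $\kappa_i$ is the number of $j$, including $i$, with $|t_j-t_i|\le1$.
- $\delta_i=\min(1,\min_{j\ne i}|t_j-t_i|)$.
- $r_i$ is the least integer $r\ge1$ such that $t_i$ lies in a cube of side $r$ whose $(4dm^2)^d$ congruent subcubes each contain a site other than $t_i$.

**Assumption 2.1.** There are $\epsilon\in(0,1]$ and constants $C_0,C_1,\dots$ such that, for all large $n$,

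(a) $n^{-1}\sum_i(\kappa_i+r_i)^k\le C_k$ for every integer $k\ge1$;

(b) $n^{-1}\sum_i\delta_i^{-\epsilon}\le C_0$.

**Remark 2.1.** For quasi-uniform designs, $\kappa_i$, $r_i$ and $1/\delta_i$ are bounded, so the assumption holds.

Now let the sites be i.i.d., independent of the process, with density bounded above and away from zero. Given $t_i$, the count $\kappa_i-1$ is binomial with bounded mean. Union bounds give $\mathbb P(\delta_i<x)\le Cx^d$, and $\mathbb P(r_i>r)\le Ce^{-cr^d}$ for integers $r\le n^{1/d}$. Discard the exponentially unlikely event $\max_i r_i>n^{1/d}$ and apply Markov's inequality with failure probabilities summable in $k$. For each $\eta>0$, the assumption then holds with probability at least $1-\eta$, with $\epsilon=1/2$ and constants depending on $\eta$. Our proofs are uniform over designs with given constants. Hence the theorems of Section 3 also hold for i.i.d. sites, with the variance bounds understood in probability.

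## 3 Asymptotic analysis of $\hat\nu$

### 3.1 Rate of convergence

**Theorem 3.1.** Suppose that Assumption 2.1 holds, and let $d\ge1$ be arbitrary.

(a) For every choice of $\hat\alpha$, $\ \hat\nu-\nu_0=O_{\mathbb P}(n^{-1/2}+n^{-2/d})$.

(b) For the joint estimator, $\ \hat\nu-\nu_0=O_{\mathbb P}(n^{-1/2})$.

In particular, for $d\le4$ a misspecified range does not slow down the estimation of smoothness.

### 3.2 Limit distribution

Write $\partial_1=\partial_\nu$ and $\partial_2=\partial_b$. Define $2\times2$ matrices, evaluated at $\theta_0$, by
$$H_{jk}=\tfrac1n\operatorname{tr}(K\,\partial_j\partial_k\Phi),\qquad J_{jk}=\tfrac2n\operatorname{tr}(K\,\partial_j\Phi\,K\,\partial_k\Phi).$$

**Theorem 3.2.** Suppose that Assumption 2.1 holds.

(a) Let either $d\le3$ with $\hat\alpha$ arbitrary, or $d$ be arbitrary with $\hat\alpha=\alpha_0$. Then $\tau_n^2=J_{11}/H_{11}^2$ lies in $[c,C]$, and
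$$\sqrt n\,(\hat\nu-\nu_0)/\tau_n\xrightarrow{d}\mathcal N(0,1).$$

(b) Let $d\ge5$ and let $\hat\theta$ be the joint estimator. Then $\Sigma_n=H^{-1}JH^{-1}$ has its eigenvalues in $[c,C]$, and
$$\Sigma_n^{-1/2}\begin{pmatrix}n^{1/2}(\hat\nu-\nu_0)\\ n^{1/2-2/d}(\hat\alpha^2-\alpha_0^2)\end{pmatrix}\xrightarrow{d}\mathcal N(0,I_2).$$

In both cases $H$ and $J$ may be evaluated at $\hat\theta$ instead, and
$$\log(\hat\sigma^2/\sigma_0^2)=\tfrac2d(\hat\nu-\nu_0)\log n+O_{\mathbb P}(n^{-1/2}).$$

**Remark 3.1.** Hold $\alpha$ and $\sigma^2n^{-2\nu/d}$ fixed. The Fisher information for $\nu$ along this curve is $\frac12\operatorname{tr}(Q\,\partial_\nu K)^2$, which is $O(n)$ by Lemma A.3. So the asymptotic variance of $\hat\nu$ is within a constant factor of the Cramér–Rao bound. The split by dimension agrees with the known fact that $\alpha$ cannot be estimated consistently for $d\le3$ [Zha04] but can be for $d\ge5$ [And10].

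## 4 Inconsistency for nearly duplicated sites

Condition (b) of Assumption 2.1 cannot be dropped.

**Theorem 4.1.** Let $d=1$, $\nu_0=1/2$, $\hat\alpha=\alpha_0$ and $[\nu_-,\nu_+]\supset[0.45,0.9]$. For every $k\ge2$ there are points $y_1,\dots,y_k$ with $|y_j-(j-\frac12)/k|\le1/(4k)$, and a number $0<\varepsilon<1/(8k)$, with the following property. On the $n=2k$ sites $\{y_j,\,y_j+\varepsilon\}$, each criterion satisfies
$$\mathbb P\big(|\hat\nu-\nu_0|>0.05\big)\ge 1/100 .$$

These designs satisfy Assumption 2.1(a), and the sites $y_j$ alone are quasi-uniform. Discarding half of the observations therefore restores the rate $n^{-1/2}$.

## 5 Future directions

(a) For $d=4$ with unknown range we obtain the rate but no limit law. The admissible interval for $b$ then has length of order $n^{-1/2}$, so its endpoints may affect the limit.

(b) Our data are exact observations of a Gaussian sample path. The theorems do not cover noisy data or the deterministic functions of [Kar23].

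(c) Lemma B.2 uses the unboundedness of $\log\omega$ at low frequencies. Anisotropy parameters give bounded multipliers and need another argument.

## 6 Proofs

For $L\ge1$, let $S_L=\{i:\delta_i\ge1/L,\ r_i\le L\}$ and let $\Pi_L$ be the corresponding coordinate projection. Assumption 2.1 gives $|S_L^c|\le CnL^{-\epsilon}$. By Lemma A.1, $G\asymp1$, $|\log Q_{ii}|\le C\log n$, $1/Q_{ii}\le n^{o(1)}$, and
$$\|\Pi_LQ\Pi_L\|\le CL^{2m},\qquad Q_{ii}^{\pm1},\,w_i^{\pm1}\le CL^{2m}\quad(i\in S_L).\tag{6.1}$$
Define
$$B_{jk}=Q^{1/2}(\partial_\nu^j\partial_b^kK)Q^{1/2},\qquad M_{jk}=K^{1/2}(\partial_\nu^j\partial_b^k\Phi)K^{1/2}.$$
Lemma A.3 shows that, for fixed $q\ge1$ and uniformly on $\Theta$,
$$\|B_{jk}\|_{(q)}+\|M_{jk}\|_{(q)}\le\begin{cases}C_{j,k,q},&kq<d/2,\\ n^{2k/d-1/q+o(1)},&kq\ge d/2.\end{cases}\tag{6.2}$$
In particular $\|B_{j0}\|+\|M_{j0}\|\le n^{o(1)}$. For $x\in\mathbb R^2$, write $\partial_x=x_1\partial_\nu+x_2\partial_b$, $B_x=x_1B_{10}+x_2B_{01}$ and $M_x=x_1M_{10}+x_2M_{01}$.

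### Proof of Theorem 3.1

Put $\zeta_n=\max(n^{1/3},n^{1-2/d})$. For $\gamma>0$, let $\Theta_n=\{\theta\in\Theta:|\nu-\nu_0|\le n^{-\gamma}\}$.

**Claim 1.** For each fixed $\gamma>0$, uniformly on $\Theta_n$:

(i) $\partial_\nu^jF(\nu,b)=\partial_\nu^jF(\nu,b_0)+O_{\mathbb P}(\zeta_n)$ for $j=0,1$;

(ii) $\partial_\nu^2F(\nu,b_0)=nH_{11}+o_{\mathbb P}(n)$;

(iii) if $d\ge5$, then $\nabla^2F(\theta)=nH+o_{\mathbb P}(n)$.

*Proof.* For $y\ne0$ we have $|\partial_\nu\log y^\top Ky|\le\|B_{10}\|\le n^{o(1)}$. Changing $b$ multiplies $\omega$ by a factor bounded above and below. Hence $Q^{1/2}Z$ has covariance at most $CI$ on $\Theta_n$, and
$$\mathbb E|\partial_\nu^j\partial_b^kF(\theta)|\le Cn\|M_{jk}\|_{(1)}.\tag{6.3}$$
For a smooth function $f$, with suprema and integrals taken over $\Theta_n$ and its sides,
$$\begin{aligned}\sup|f(\nu,b)-f(\nu,b_0)|&\le\int|\partial_bf(\nu_0,b)|\,db+\iint|\partial_\nu\partial_bf|,\\ \sup|f(\nu,b_0)-f(\theta_0)|&\le\int|\partial_\nu f(\nu,b_0)|\,d\nu .\end{aligned}\tag{6.4}$$
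The $b$-side has length $O(n^{-2/d})$. For $f=\partial_\nu^jF$, (6.2) and (6.3) bound the expectation of the first line by $Cn^{1-2/d}$ if $d\ge3$, and by $n^{o(1)}$ if $d\le2$. This proves (i).

For $f=\partial_\nu^2F$, the second line has expectation $O(n^{1-\gamma})$. Also $f(\theta_0)$ has mean $nH_{11}$ and variance $2n\|M_{20}\|_{(2)}^2=O(n)$. This proves (ii).

For (iii), let $f$ be any second derivative of $F$. The two lines of (6.4) have expectations at most $n^{1-2/d+(6/d-1)_++o(1)}$ and $Cn^{1-\gamma}$, both $o(n)$. The variance of $f(\theta_0)$ is at most $n^{8/5+o(1)}=o(n^2)$. ∎

**Claim 2.** We have $\mathbb E\nabla F(\theta_0)=0$ and $H_{11},J_{11}\in[c,C]$. If $d\ge5$, the eigenvalues of $H$ and $J$ lie in $[c,C]$.

*Proof.* Fix the constant $L$ of Proposition B.1. Let $S\supset S_L$ be any index set, with projection $\Pi$. Put $W=\operatorname{diag}(w_i(\theta))$ and $Y=Q_0Z$, so that $\operatorname{cov}(Y)=Q_0$ and $\operatorname{cov}(Z,Y)=I$. Choose a constant $C_*\ge\|\Pi_LQ_0\Pi_L\|$, and define
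$$X=\Pi_LW^{1/2}(N-N_0)\Pi_L,\qquad U=\Pi W^{1/2}NZ,$$
$$V_0=\Pi W^{1/2}N_0Z=\Pi W^{1/2}D_0^{-1}Y,\qquad V=V_0+XY/C_* .$$
Then $F(\theta)\ge|U|^2$. Since $\operatorname{cov}(U-V)\succeq0$,
$$\operatorname{cov}(U)\succeq\Gamma:=\operatorname{cov}(U,V)+\operatorname{cov}(V,U)-\operatorname{cov}(V).$$
Because $N_{ii}=1$, both $\mathbb E\langle U,V_0\rangle$ and $\mathbb E|V_0|^2$ equal $\sum_{i\in S}w_i/Q_{0,ii}$. Moreover $\mathbb E\langle U-V_0,XY\rangle=\|X\|_F^2$ and $\mathbb E|XY|^2\le C_*\|X\|_F^2$. Using (6.1), we get
$$\operatorname{tr}\Gamma\ge\sum_{i\in S}\frac{w_i}{Q_{0,ii}}+c\|\Pi_L(N-N_0)\Pi_L\|_F^2 .\tag{6.5}$$

Next we show that
$$\sum_{i\in S}w_i/Q_{0,ii}\ge\mathbb EF(\theta_0)-|S^c|\,n^{o(1)}.\tag{6.6}$$
For $p=0$ this holds because $\mathbb EF(\theta_0)=\sum_i1/Q_{0,ii}$. For $p=1$ we have $\mathbb EF(\theta_0)=n/G_0$, and the numbers $a_i=G_0w_i/Q_{0,ii}$ have product one. Thus $\sum_Sa_i\ge\sum_S(1+\log a_i)\ge n-C|S^c|\log n$.

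Taking $S=\{1,\dots,n\}$ gives
$$\mathbb EF(\theta)-\mathbb EF(\theta_0)\ge c\|\Pi_L(N-N_0)\Pi_L\|_F^2 .$$
So the expected gradient vanishes at $\theta_0$. Proposition B.1 then gives $H_{11}\ge c$, and $H\succeq cI$ when $d\ge5$.

The same argument applies with any interior point in place of $\theta_0$, so $\operatorname{tr}(K\partial_x\Phi)$ vanishes identically. Differentiating this identity gives
$$x^\top Hx=-n^{-1}\operatorname{tr}(M_xB_x)\le\|M_x\|_{(2)}\|B_x\|_{(2)} .$$
Since $x^\top Jx=2\|M_x\|_{(2)}^2$, the lower bounds on $J$ follow from (6.2). So do all the upper bounds. ∎

**Claim 3.** For some $\gamma>0$, $\mathbb P(\hat\theta\in\Theta_n)\to1$.

*Proof.* Use the preceding construction with $S=S_{n^\eta}$ for a small $\eta>0$. The vector $V$ depends only on $\Pi Y$. Hence $\Gamma$ involves $Q$ and $Q_0$ only through their $S\times S$ blocks and the bounded factor $G$, and (6.1) gives $\|\Gamma\|\le Cn^{C\eta}$. For $\eta$ small, Lemma B.3 yields, at each $\theta$,
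$$\mathbb P\big(F(\theta)\le\operatorname{tr}\Gamma-n^{3/4}\big)\le e^{-n^{1/4}}.\tag{6.7}$$

We have $\partial_bN=D^{-1}\partial_bQ-D^{-2}(\partial_bD)Q$ and $\partial_bQ=-Q^{1/2}B_{01}Q^{1/2}$. For the fixed constant $L$, (6.1) therefore gives
$$\|\Pi_L(\partial_bN)\Pi_L\|_F\le C\sqrt n\,\|B_{01}\|_{(2)}.\tag{6.8}$$
By (6.2), moving $b$ to $b_0$ changes $\Pi_LN\Pi_L$ by at most $n^{(1/2-2/d)_++o(1)}$ in Frobenius norm. Combining this with (6.5), (6.6) and Proposition B.1(a) gives, for some $c'>0$,
$$\operatorname{tr}\Gamma\ge\mathbb EF(\theta_0)+cn(\nu-\nu_0)^2-n^{1-c'}.$$

By Lemma A.1(a) and (6.2), the first derivatives of $\Phi$ have norm at most $n^C$. Also $\mathbb E|Z|^2\le n^C$. So with probability tending to one, $F$ has a Lipschitz constant polynomial in $n$. Apply (6.7) on a sufficiently fine net of polynomial size. For small $\gamma$, with probability tending to one,
$$F(\theta)\ge\mathbb EF(\theta_0)+cn(\nu-\nu_0)^2-n^{1-3\gamma}\qquad\text{for all }\theta\in\Theta .$$
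On the other hand, (2.1), Claim 1(i) and $\operatorname{var}F(\theta_0)=O(n)$ give
$$F(\hat\theta)\le F(\nu_0,\hat b)=\mathbb EF(\theta_0)+O_{\mathbb P}(\sqrt n+\zeta_n).$$
The claim follows once $\gamma$ is also small enough that $\sqrt n+\zeta_n=o(n^{1-3\gamma})$. ∎

By Claim 3, $\hat\nu$ is an interior point with probability tending to one. Claim 1 then gives
$$0=\partial_\nu F(\hat\theta)=\partial_\nu F(\theta_0)+n\big(H_{11}+o_{\mathbb P}(1)\big)(\hat\nu-\nu_0)+O_{\mathbb P}(\zeta_n).\tag{6.9}$$
The last term is absent if $\hat\alpha=\alpha_0$. By Claim 2, $\partial_\nu F(\theta_0)=O_{\mathbb P}(\sqrt n)$ and $H_{11}\ge c$. This proves (a), and also (b) for $d\le4$.

For $d\ge5$, Claims 1 and 2 show that $\nabla F(\theta_0)=O_{\mathbb P}(\sqrt n)$, and that $\nabla^2F\succeq cnI$ on the rectangle $\Theta_n$ with probability tending to one. The inequality $F(\hat\theta)\le F(\theta_0)$ therefore forces
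$$|\hat\theta-\theta_0|=O_{\mathbb P}(n^{-1/2}).\tag{6.10}$$
This proves (b). ∎

### Proof of Theorem 3.2

We have $\partial_xF(\theta_0)=g^\top M_xg$, where $g$ is standard normal and $\operatorname{tr}M_x=0$. After diagonalization, Lyapunov's theorem shows that such a form is asymptotically normal whenever $\|M_x\|/\|M_x\|_F\to0$.

In case (a), $\|M_{10}\|\le n^{o(1)}$ and $\|M_{10}\|_F\ge c\sqrt n$. The last term of (6.9) is either absent or $O_{\mathbb P}(n^{1/3})$. The limit follows.

In case (b), $n^{-1/2}=o(n^{-2/d})$, so (6.10) places $\hat\theta$ in the interior of $\Theta$ with probability tending to one. Hence
$$\sqrt n(\hat\theta-\theta_0)=-H^{-1}n^{-1/2}\nabla F(\theta_0)+o_{\mathbb P}(1).$$
Choose $q\in(2,d/2)$. Uniformly over unit vectors $x$, we have $\|M_x\|\le Cn^{1/q}$ and $\|M_x\|_F\ge c\sqrt n$. The Cramér–Wold device gives the limit.

For the plug-in statement, use the notion of order defined before Lemma A.3. The relevant entries of $H$ and $J$ are normalized traces of matrices of order $0$ in case (a), and of order at most $2$ in case (b). Their $\nu$-derivatives have the same order and are bounded. Their $b$-derivatives have order one higher, and integrate to $o(1)$ over the $b$-side, exactly as in Claim 1. So these entries vary by $o(1)$ on $\Theta_n$.

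Finally, (6.2)–(6.4) also apply to $\tilde F$. They give $\tilde F(\theta_0)=n+O_{\mathbb P}(\sqrt n)$ and $\sup_{\Theta_n}|\partial_\nu\tilde F|=O_{\mathbb P}(n)$. Replacing $b_0$ by $\hat b$ changes $\tilde F$ by $O_{\mathbb P}(n^{1/3})$ in case (a). In case (b) it changes $\tilde F$ by $O_{\mathbb P}(\sqrt n)$, by (6.10) and $\sup_{\Theta_n}|\partial_b\tilde F|=O_{\mathbb P}(n)$. Thus $\tilde F(\hat\theta)/n=1+O_{\mathbb P}(n^{-1/2})$, and (2.2) completes the proof. ∎

### Proof of Theorem 4.1

Fix $k$ and $y_1<\dots<y_k$, and let $\varepsilon\to0$. Constants in this proof may depend on these points, and all bounds are uniform in $\nu\in[0.45,0.9]$.

Multiplying the kernel by a constant leaves $F$ unchanged. We may therefore use the Matérn correlation function $\varrho=\varrho_\nu$ in the original coordinates, with data of unit variance. This function is positive, is real analytic away from $0$, and vanishes at infinity together with its derivatives. Also
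$$a_\nu^2:=2(1-\varrho_\nu(\varepsilon))\asymp\varepsilon^{2\nu}.$$

Let $Y_j$ be the observation at $y_j$, and let $\Delta_j$ be the increment from $y_j$ to $y_j+\varepsilon$. Under the model $\nu$, the vector $(Y,\Delta/a_\nu)$ has covariance
$$\begin{pmatrix}K_Y&E\\E^\top&I+E'\end{pmatrix},$$
where $E_{jj}=-a_\nu/2$, $E'_{jj}=0$, and for $l\ne j$
$$E_{lj}=\frac{\varepsilon}{a_\nu}\big(\varrho'(y_j-y_l)+o(1)\big),\qquad E'_{lj}=-\frac{\varepsilon^2}{a_\nu^2}\big(\varrho''(y_j-y_l)+o(1)\big).$$
The inverse has upper left block $O(1)$, off-diagonal blocks $O(\|E\|)$, and lower right block
$$P=(I+E'-E^\top K_Y^{-1}E)^{-1}.$$

Put $g=\Delta/a_{1/2}$. Under the true law, $g\xrightarrow{d}\mathcal N(0,I_k)$. Transform the inverse back to the original observations, and note that $a_\nu^2+a_\nu\|E\|=O(\varepsilon^{0.9})$. At either site $i$ of the $j$th pair,
$$a_\nu^2Q_{ii}=P_{jj}+O(\varepsilon^{0.9}),\qquad a_\nu^2(QZ)_i=\pm a_{1/2}(Pg)_j+O_{\mathbb P}(\varepsilon^{0.9}).$$
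Writing $\bar P$ for the geometric mean of the $P_{jj}$, we obtain
$$\frac{F(\nu)}{2a_{1/2}^2}=\sum_j\Big(\frac{P_{jj}}{\bar P}\Big)^p\frac{(Pg)_j^2}{P_{jj}^2}+O_{\mathbb P}(\varepsilon^{0.4}).\tag{6.11}$$

For $|\nu-\frac12|\le0.05$ we have $P=I+O(\varepsilon^{0.9})$. So (6.11) equals $|g|^2+O_{\mathbb P}(\varepsilon^{0.4})$, uniformly on that interval.

For $\nu=0.9$, put $\lambda=\varepsilon^2/a_\nu^2\asymp\varepsilon^{0.2}$. Then $P=I+\lambda(T+o(1))$ with $T=T_2+T_1^\top K_Y^{-1}T_1$. Here $T_1$ and $T_2$ have zero diagonal and off-diagonal $(l,j)$ entries $\varrho'(y_j-y_l)$ and $\varrho''(y_j-y_l)$. So (6.11) equals $|g|^2+\lambda\,g^\top T^\circ g+o_{\mathbb P}(\lambda)$, where
$$T^\circ_{jl}=2T_{jl}\quad(j\ne l),\qquad T^\circ_{jj}=p\,(T_{jj}-k^{-1}\operatorname{tr}T).$$
It follows that
$$\liminf_{\varepsilon\to0}\mathbb P\big(|\hat\nu-\tfrac12|>0.05\big)\ge\mathbb P(\Xi<0),\qquad \Xi=g_*^\top T^\circ g_*,\quad g_*\sim\mathcal N(0,I_k).$$

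We now choose the $y_j$ so that $T_{12}\ne0$. This entry is real analytic on the connected set $\{y_1<\dots<y_k\}\subset\mathbb R^k$. Fix $h=y_2-y_1$ and let all other gaps tend to infinity. Then
$$T_{12}\to\varrho''(h)+\frac{\varrho'(h)^2\varrho(h)}{1-\varrho(h)^2}.$$
This is positive for some $h$, since a positive function tending to zero cannot be concave on $(0,\infty)$. So $T_{12}\ne0$ for almost every configuration, including one within the prescribed intervals.

The variable $\Xi$ is then a nonzero centered Gaussian quadratic form, so $\mathbb E\Xi^4\le15(\mathbb E\Xi^2)^2$. The Cauchy–Schwarz and Hölder inequalities give
$$\mathbb P(\Xi<0)\ge\frac{(\mathbb E|\Xi|)^2}{4\,\mathbb E\Xi^2}\ge\frac{(\mathbb E\Xi^2)^2}{4\,\mathbb E\Xi^4}\ge\frac1{60}.$$
A sufficiently small $\varepsilon$ therefore works for both values of $p$. ∎

## Appendix A. Auxiliary results on the precision matrix

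Write $u(t)=\int e^{\mathrm i\xi\cdot t}\hat u(\xi)\,d\xi$ and $\|u\|_\theta^2=\int|\hat u|^2\omega^s$. Since $b\le1$, we have $\|u\|_\theta^2\le\|u\|_{H^s}^2:=\int|\hat u|^2(1+|\xi|^2)^s$. The minimum-norm property of kernel interpolation states that
$$z^*Qz=\min\{\|u\|_\theta^2:\ u(t_i)=z_i\text{ for all }i\}.\tag{A.1}$$
The first lemma uses a norming-set argument from scattered data approximation [Wen04]. Part (b) is the weak dependence of the standardized residuals.

**Lemma A.1.** Uniformly on $\Theta$:

(a) $Q\preceq C\operatorname{diag}(\delta_i^{-2m})$;

(b) $D^{-1/2}QD^{-1/2}\preceq C\operatorname{diag}(\kappa_ir_i^{2m})$;

(c) $1/Q_{ii}\le Cr_i^{2m}$, and $Q_{ii}(\nu',b)\le Cr_i^{2m}Q_{ii}(\nu,b)$ whenever $\nu'\le\nu$.

*Proof.* Fix a smooth $\chi$ supported in $\{|t|<1/2\}$ with $\chi(0)=1$. For (a), apply (A.1) to $\sum_iz_i\chi((t-t_i)/\delta_i)$. The summands have disjoint supports, so the squared $H^m$ norm is at most $C\sum_iz_i^2\delta_i^{-2m}$.

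Let $u_i$ attain (A.1) for the $i$th coordinate vector, and put $\chi_i=\chi(\cdot-t_i)$. We show that
$$\|\chi_iu_i\|_{H^s}^2\le Cr_i^{2m}Q_{ii}.\tag{A.2}$$
Split $u=u_i/\sqrt{Q_{ii}}$ as $u^{\rm lo}+u^{\rm hi}$, according to whether $|\xi|\le1$. Since $\|u\|_\theta=1$, we have $\|u^{\rm hi}\|_{H^s}\le C$. This bounds both $\|u^{\rm hi}\|_\infty$ and $\|\chi_iu^{\rm hi}\|_{H^s}$. By Cauchy–Schwarz and $m\ge s$, all derivatives of $u^{\rm lo}$ of order $m$ are bounded by $C$.

Let $P$ be the Taylor polynomial of $u^{\rm lo}$ at $t_i$ of degree $m-1$. On the cube defining $r_i$ we have $|u-P|\le Cr_i^m$. Each subcube contains a zero of $u$. By Markov's polynomial inequality, each first partial derivative of $P$ is at most $2m^2r_i^{-1}\sup|P|$ on the cube. So $P$ varies by at most $\frac12\sup|P|$ on a subcube, and hence $\sup|P|\le Cr_i^m$.

Markov's inequality now bounds all derivatives of $P$ at $t_i$ by $Cr_i^m$. Thus $u^{\rm lo}$ has $C^m$ norm at most $Cr_i^m$ on the support of $\chi_i$, which proves (A.2).

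Part (c) follows from (A.2). Indeed, $1=(\chi_iu_i)(t_i)\le C\|\chi_iu_i\|_{H^s}$, and $\chi_iu_i$ is admissible in (A.1) for smoothness $\nu'$.

For (b), a point in the support of $\chi_i$ lies in at most $\kappa_i$ of the supports. The Leibniz rule and Cauchy–Schwarz give
$$\Big\|\sum_i\chi_if_i\Big\|_{H^k}^2\le C\sum_i\kappa_i\|f_i\|_{H^k}^2$$
for $k=0$ and $k=m$. By complex interpolation this also holds for $k=s$. Take $f_i=z_i\chi_iu_i$ and use (A.1) and (A.2). ∎

For a real even function $\psi$, put $K[\psi]=\int\psi\,vv^*\omega^{-s}d\xi$ and $B[\psi]=Q^{1/2}K[\psi]Q^{1/2}$. Define the probability measure
$$\mu(d\xi)=n^{-1}\,v^*Qv\;\omega^{-s}d\xi .$$
Its density is a normalized leverage function, which we bound with a test function as in [AKM+17].

**Lemma A.2.** For $q\ge1$, $\|B[\psi]\|_{(q)}\le\|\psi\|_{L^q(\mu)}$. The density of $\mu$ is at most $C$, and $\mu(|\xi|>y)\le Cy^{-c}$ for $y\ge1$. Consequently every moment of $|\log\omega|$ under $\mu$ is bounded.

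*Proof.* Take an orthonormal eigenbasis of $B[\psi]$. The eigenvalue at a basis vector $z$ is the mean of $\psi$ under the probability measure $|z^\top Q^{1/2}v|^2\omega^{-s}d\xi$. These $n$ measures average to $\mu$, so Jensen's inequality gives the first assertion.

Let $\chi_*$ be smooth, compactly supported and equal to one on $[0,1]^d$. Applying (A.1) to $\chi_*(n^{-1/d}t)e^{\mathrm i\xi\cdot t}$ gives
$$v^*Qv\le n\int|\hat\chi_*(\eta)|^2\,\omega(\xi+n^{-1/d}\eta)^s\,d\eta\le Cn\,\omega(\xi)^s,$$
because $\omega(\xi+n^{-1/d}\eta)\le2\omega(\xi)(1+|\eta|^2/\alpha^2)$. This is the density bound.

For the tail, let $K^>=K[1_{|\xi|>y}]$, whose diagonal entries are at most $Cy^{-2\nu_-}$. The matrix $(K^>)^{1/2}Q(K^>)^{1/2}$ has eigenvalues in $[0,1]$ and trace $n\mu(|\xi|>y)$. By Lemma A.1(a), it is dominated by the sum of two positive semidefinite matrices, one of rank at most $|S_L^c|$ and one of trace at most $CnL^{2m}y^{-2\nu_-}$. Hence
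$$\mu(|\xi|>y)\le CL^{-\epsilon}+CL^{2m}y^{-2\nu_-}.$$
Take $L=y^{\nu_-/(2m)}$. The density and tail bounds together give exponential tails for $|\log\omega|$. ∎

Say that a family of matrices $X$ has *order* $k\in\{0,1,\dots\}$ if, for all $q\ge1$ and $z>kq$,
$$\|X\|_{(q)}\le C_{q,z}\Big(\int\omega^{-z}d\mu\Big)^{k/z}$$
uniformly in $n$ and $\theta$.

**Lemma A.3.** Orders add under multiplication, and a matrix of order $k$ obeys the bound in (6.2). The matrices $B_{jk}$ and $M_{jk}$ have order $k$. The same holds for $M_{jk}$ when $F$ is replaced by $\tilde F$.

*Proof.* If $z>(k+k')q$, choose $q_1,q_2$ with $1/q_1+1/q_2=1/q$, $kq_1<z$ and $k'q_2<z$. Hölder's inequality for Schatten norms then shows that orders add. Order is also preserved by sums, by transposition, by taking the diagonal, and by $X\mapsto(n^{-1}\operatorname{tr}X)I$.

By Lemma A.2, $\int\omega^{-z}d\mu\le1+C\int_{|\xi|\le1}\omega^{-z}d\xi$. This is bounded for $z<d/2$ and is $O(n^{2z/d-1})$ for $z>d/2$. Choosing $z$ slightly above $kq$ gives the bound in (6.2).

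We have $B_{jk}=B[\psi]$ with $|\psi|\le C\omega^{-k}(1+|\log\omega|)^j$. By Lemma A.2 and Hölder's inequality, $B_{jk}$ has order $k$. By Lemma A.1 and Assumption 2.1, $A=D^{-1/2}Q^{1/2}$, $D^{-1}$ and $G^{-1}I$ have order $0$.

Let $\partial$ be a derivative involving $b$ exactly $k$ times. Differentiating $Q=K^{-1}$ gives $\partial Q=Q^{1/2}P_\partial Q^{1/2}$, where $P_\partial$ is a polynomial in the $B$'s and has order $k$. Hence $D^{-1}\partial D=\operatorname{diag}(AP_\partial A^\top)$ has order $k$. By the chain rule and $\log G=n^{-1}\operatorname{tr}\log D$, so do $\Lambda_\partial=D^{2-p}\partial(D^{p-2})$ and $(\partial G^{-p})I$.

The Leibniz rule now writes $M_{jk}$ as a finite sum of terms
$$(\partial^{(1)}G^{-p})\,P_{\partial^{(2)}}A^\top D^{p-1}\Lambda_{\partial^{(3)}}A\,P_{\partial^{(4)}},$$
each of total order $k$. For $\tilde F$, take $p=1$ and omit the factor involving $G$. ∎

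## Appendix B. Identifiability and a lower-tail inequality

The first lemma uses piecewise polynomial approximation in the manner of [BS67].

**Lemma B.1.** If $\Lambda$ is diagonal, $\|\Lambda\|_{(2)}\le1$ and $1\le x\le\sqrt n$, then $\operatorname{rk}_x(\Lambda K^{1/2})\le Cnx^{-d/s}$.

*Proof.* We have $K=\mathcal E\mathcal E^*$, where $\mathcal E:L^2(\mathbb R^d)\to\mathbb C^n$ has rows $e^{\mathrm i\xi\cdot t_i}\omega^{-s/2}$. Put $\ell=x^{1/s}\le n^{1/d}$ and partition $[0,n^{1/d}]^d$ into at most $Cn\ell^{-d}$ cubes of side at most $\ell$.

For $|\xi|\le1/\ell$, replace $e^{\mathrm i\xi\cdot t}$ on each cube by its Taylor polynomial in $t$ of degree $m-1$ at the center. For $|\xi|>1/\ell$, replace it by zero. The resulting operator has rank at most $Cn\ell^{-d}$. Each row of the error has squared norm at most
$$C\int\min(1,\ell|\xi|)^{2m}|\xi|^{-2s}d\xi\le C\ell^{2s-d}.$$
Therefore $\operatorname{rk}_x(\Lambda\mathcal E)\le Cn\ell^{-d}+Cn\ell^{2s-d}/x^2\le Cnx^{-d/s}$. ∎

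The next lemma says that no diagonal matrix of bounded mean square can imitate a multiplier that grows logarithmically at low frequencies.

**Lemma B.2.** Fix $a<\infty$. Suppose that $\psi\omega^{-s}$ is integrable, that $\psi\ge-\log\omega-a$, and that $\Lambda$ is diagonal with $\|\Lambda\|_{(2)}\le a$. Then there is $c_a>0$ such that, for large $n$,
$$\operatorname{rk}_1\big(Q^{1/2}K[\psi]-K^{1/2}\Lambda\big)\ge c_an .$$

*Proof.* Fix $L_0$ such that $S=S_{L_0}$ has at least $n/2$ elements. Its sites are $1/L_0$-separated. So for $y$ supported on $S$ and any unit cube $\mathcal C$,
$$\int_{\mathcal C}|y^\top v|^2d\xi\le C|y|^2 .\tag{B.1}$$
This is the Plancherel–Pólya inequality. It follows by majorizing $1_{\mathcal C}$ by a Gaussian and bounding the row sums of the resulting matrix.

Let $\ell$ be a large constant, to be chosen last; the constants below do not depend on it. Let $T$ be the $S\times S$ block of $\int_{|\xi|\le1/\ell}vv^*d\xi$. Then $\operatorname{tr}T\le Cn\ell^{-d}$, and $\|T\|\le C$ by (B.1).

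Partition the domain into at most $Cn\ell^{-d}$ cubes of diameter at most $\ell$. By Cauchy–Schwarz, at least $cn\ell^d$ ordered pairs from $S$ share a cube. Each such pair has $T_{ij}\ge c\ell^{-d}$, so $\operatorname{tr}T^2\ge cn\ell^{-d}$. Since
$$\operatorname{tr}T^2\le x\operatorname{tr}T+\|T\|^2\operatorname{rk}_x(T),$$
a small constant $x$ gives $\operatorname{rk}_x(T)\ge cn\ell^{-d}$.

For large $n$ we have $\omega\le2\ell^{-2}$ on $|\xi|\le1/\ell$. Hence there is a space $\mathcal V$ of vectors supported on $S$ with
$$\dim\mathcal V\ge cn\ell^{-d},\qquad y^\top Ky\ge c\ell^{2s}|y|^2\quad(y\in\mathcal V).$$

Next, $\psi\ge\log\ell-a-\log_+(\ell\omega)$, and $\log_+(\ell\omega)\,\omega^{-s}\le C\ell^s(1+|\xi|)^{-d-\nu_-}$. Sum (B.1) over unit cubes. For $y\in\mathcal V$ and $\ell$ large, this gives
$$y^\top K[\psi]y\ge(\log\ell-a)\,y^\top Ky-C\ell^s|y|^2\ge\tfrac12(\log\ell)\,y^\top Ky .$$
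By Cauchy–Schwarz,
$$|Q^{1/2}K[\psi]y|\ge\frac{y^\top K[\psi]y}{|K^{1/2}y|}\ge c\,\ell^s\log\ell\,|y| .$$
So for $x'=c'\ell^s\log\ell$ with a small constant $c'$,
$$\operatorname{rk}_{2x'}(Q^{1/2}K[\psi])\ge cn\ell^{-d}.$$
In contrast, Lemma B.1 gives $\operatorname{rk}_{x'}(K^{1/2}\Lambda)\le C_an\ell^{-d}(\log\ell)^{-d/m}$. Choose $\ell$ so that this is at most half of the preceding lower bound and $x'\ge1$. Then apply (1.1). ∎

**Proposition B.1.** There are constants $L$ and $c$ such that, uniformly on $\Theta$:

(a) $\|\Pi_L(N_{\nu,b}-N_{\nu',b})\Pi_L\|_F^2\ge cn(\nu-\nu')^2$;

(b) if $d\ge5$, then $\|\Pi_L(\partial_xN)\Pi_L\|_F^2\ge cn$ for every unit vector $x$.

*Proof.* We first show that, for any $\theta,\theta'\in\Theta$ and any matrix $X$,
$$\operatorname{rk}_1(K_\theta^{1/2}D_\theta XK_{\theta'})\ge c_0n\quad\Longrightarrow\quad\|\Pi_LX\Pi_L\|_F^2\ge cn,\tag{B.2}$$
with $L$ and $c$ depending on $c_0$. By Lemmas B.1 and A.1(a), there is a constant $y$ for which each of $K_\theta^{1/2}$, $D_\theta$ and $K_{\theta'}$ has $\operatorname{rk}_y\le c_0n/4$. By (1.1), $\operatorname{rk}_{y^{-3}}(X)\ge c_0n/4$. The matrix $X-\Pi_LX\Pi_L$ has rank at most $2|S_L^c|$, which is below $c_0n/8$ for large $L$. This proves (B.2). Its conclusion persists when $L$ is increased.

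For (a), let $h=\nu'-\nu>0$, and use primes for quantities evaluated at $(\nu',b)$. Direct multiplication gives
$$K^{1/2}D\,\frac{N-N'}h\,K'=Q^{1/2}K[\psi]-K^{1/2}\Lambda,\qquad\psi=\frac{\omega^{-h}-1}h,\quad\Lambda=\frac{DD'^{-1}-I}h .$$
Here $\psi\ge-\log\omega$. To bound $\Lambda$, put $\lambda_i=Q_{ii}/Q'_{ii}$. Lemma A.1(c) gives
$$|\lambda_i-1|\le\max(1,\lambda_i)|\log\lambda_i|\le Cr_i^{2m}|\log\lambda_i| .$$
The matrix $D^{-1}\partial_\nu D$ has order $0$, so integration in $\nu$ gives $\|\log(DD'^{-1})\|_{(4)}\le Ch$. By Hölder's inequality, $\|\Lambda\|_{(2)}\le C$. Lemma B.2 and (B.2) now prove (a).

For (b), fix the $L$ just obtained. Part (a) gives $\|\Pi_L(\partial_\nu N)\Pi_L\|_F\ge c\sqrt n$. Inequality (6.8), which uses only (6.1), together with (6.2) gives $\|\Pi_L(\partial_bN)\Pi_L\|_F\le C\sqrt n$. So (b) holds when $|x_2|\le c_1$, for a small constant $c_1$.

Otherwise, change the sign of $x$ if necessary so that $x_2<-c_1$. Then
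$$-K^{1/2}D(\partial_xN)K=Q^{1/2}K[\psi]+K^{1/2}D^{-1}\partial_xD,\qquad\psi=-x_1\log\omega-x_2s/\omega .$$
We have $\psi\ge-|\log\omega|+c_1s/\omega\ge-\log\omega-C$. Also $\|D^{-1}\partial_xD\|_{(2)}\le C$, because this matrix is a sum of terms of order $0$ and $1$, and $2<d/2$. Apply Lemma B.2 and (B.2), enlarging $L$ if needed. ∎

The last lemma is a variant of the chi-square lower-tail bound of [LM00]. It needs no upper bound on the covariance.

**Lemma B.3.** Let $U$ be centered Gaussian with $\operatorname{cov}(U)\succeq\Gamma$, where $\Gamma$ is symmetric. Then, for $x>0$,
$$\mathbb P(|U|^2\le\operatorname{tr}\Gamma-x)\le\exp\big(-x^2/(4\|\Gamma\|_F^2)\big).$$

*Proof.* The ordered eigenvalues of $\operatorname{cov}(U)$ dominate the positive parts of those of $\Gamma$. Since $\log(1+y)\ge y-y^2/2$ for $y\ge0$, every $t>0$ satisfies
$$\mathbb Ee^{-t|U|^2/2}=\det(I+t\operatorname{cov}U)^{-1/2}\le\exp\big(-\tfrac t2\operatorname{tr}\Gamma+\tfrac{t^2}4\|\Gamma\|_F^2\big).$$
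Apply Markov's inequality with $t=x/\|\Gamma\|_F^2$. ∎
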